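# Distributed Robust Resource Allocation with Nearly Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a network must communicate to allocate $m$ resources under cardinality constrained uncertainty. Costs, local constraints and consumptions are private, convex and possibly nonsmooth. If each agent consumes at most $s$ resources, a randomized algorithm sends $\tilde O(sm/\delta^2)$ bits over each link. Its allocation is feasible for every realization of the uncertainty. Its cost is within $\varepsilon$ of the optimum for deviations enlarged by the factor $1+\delta$. The number of agents, the scale of the data and $1/\varepsilon$ enter only through logarithms. Without sparsity, $\tilde O(m/\delta^2)$ bits suffice if the benchmark also gives the nominal consumptions a relative margin $\delta$. The dependence on $m$ is optimal up to logarithmic factors. The result extends to all symmetric uncertainty sets, for which a polynomial dependence on $1/\delta$ is shown to be necessary.

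## 1 Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging messages with their neighbours. In resource allocation, the agents are coupled through the capacities of $m$ shared resources [1]. Consumption is often uncertain, and Zeng et al. [2] treated polyhedral uncertainty. To reduce conservatism, Wei et al. [3] turned to the cardinality constrained model of Bertsimas and Sim [4], in which at most $\gamma_j$ agents deviate on resource $j$. Their analysis is asymptotic and leaves open how much communication is needed. Announcing one price per resource takes $m$ numbers per link, so this is the natural target.

The known methods do not reach it. First-order methods send $O(m)$ numbers per iteration, but their iteration count is polynomial in $1/\varepsilon$ or in a condition number [5]. The reduction of robust problems to nominal ones in [6] uses $O(\varepsilon^{-2})$ solves for an additive violation $\varepsilon$. Width-independent methods such as [7] need packing and covering structure. Cutting-plane methods [8, 9] depend logarithmically on $1/\varepsilon$, but send $\tilde O(m^2)$ bits per link. Here $\tilde O$ hides polylogarithmic factors.

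Better bounds are known for special problems without uncertainty. Bipartite matching between two parties takes $\tilde O(m)$ bits [10]. Two-party linear programs with $s$ nonzeros per variable take $\tilde O(sm^{3/2})$ bits [11], and flows take $\tilde O(m^{3/2})$ bits [11, 12]. For general nonsmooth costs, the bound of [13] is linear in the number of agents. Cardinality constrained uncertainty adds a further obstacle: the agents must agree on a threshold as well as a price for each resource. With exact agreement, even $s=2$ encodes arbitrary dense linear programs (Remark 6.1).

This paper shows that the obstacle disappears at the price of slightly more conservatism. There are three contributions.

1. Agreement on the thresholds is relaxed to agreement within a factor $1+O(\delta)$. A suitable penalty gives a monotone operator satisfying a three-point inequality with constant $\tilde O(1/\delta)$, for all convex costs.
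2. A distributed algorithm uses this inequality to solve the robust problem with $\tilde O((s+1)m/\delta^2)$ bits per link (Theorem 5.1).
3. The result is extended to all symmetric uncertainty sets. Lower bounds of $\Omega(m)$ bits for cardinality constrained sets and $\Omega(m/\sqrt\delta)$ bits for symmetric sets are proved (Theorems 6.1 and 6.2).

Several ingredients have earlier sources. Local copies of the thresholds are taken from [3], although its convergence theorem is not used. Exponential weights on a convex body are standard [14]. Sampling differences from an anchor point comes from variance reduction [15, 16]. The three-point inequality is related to angle-bounded operators [17] and area convexity [18].

Section 2 collects the tools and Section 3 states the problem. Section 4 gives the algorithm, which is analysed in Section 5. Section 6 treats other uncertainty sets and hard examples, and Section 7 concludes.

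## 2 Preliminary

### 2.1 Graph and Communication

The $n\ge2$ agents are the nodes of a connected undirected graph with a fixed rooted spanning tree. The cost of an algorithm is the largest number of bits that cross one link during the whole execution. As usual in communication complexity, local computation is free.

Broadcasting $k$ bits, or summing $k$-bit integers held by the agents, costs $O(k+\log n)$. So does drawing an agent with probability proportional to a $k$-bit integer weight: subtree sums are passed up the tree, and a token is passed down.

### 2.2 Budget Function

For $y\in\mathbb R^n_+$ and $\gamma\ge0$, let
$$T_\gamma(y)=\max\{\langle\chi,y\rangle:\ \|\chi\|_\infty\le1,\ \|\chi\|_1\le\gamma\}.$$
For an integer $\gamma\le n$, this is the sum of the $\gamma$ largest entries. Write $c_\pm=\max\{\pm c,0\}$.

**Lemma 2.1.** [4] $T_\gamma(y)=\min_{z\ge0}\{\gamma z+\sum_i(y_i-z)_+\}$, and some minimizer lies in $[0,\|y\|_\infty]$.

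### 2.3 Log-Concave Distributions

Affine images of log-concave distributions are log-concave. By Borell's lemma, there is an absolute constant $C\ge1$ such that $\mathbb E\exp(|h|/(C\,\mathbb E|h|))\le2$ for every nonzero log-concave real random variable $h$ [19, Ch. 2]. Put $c_0=1/(8C^2)$.

**Lemma 2.2.** Let $h$ be log-concave with $\mathbb Eh=0$ and $\sigma=\mathbb E|h|\le1$. If $0<\beta\le1$ and $\eta=c_0\beta$, then
$$\log\mathbb E\,e^{-\eta(h+\beta|h|)}\le-\eta\beta\sigma/2 .$$

*Proof.* Assume $\sigma>0$. Put $\ell=\eta(h+\beta|h|)$, $y=|h|/(C\sigma)$ and $k=2\eta C\sigma\le1$. Since $|\ell|\le ky$,
$$e^{-\ell}-1+\ell\le e^{ky}-1-ky\le k^2(e^y-1).$$
Hence $\mathbb Ee^{-\ell}\le1-\eta\beta\sigma+k^2$, and $k^2=\eta\beta\sigma^2/2\le\eta\beta\sigma/2$. ∎

### 2.4 A Penalty on Ratios

For $\mu>0$ and an integer $p\ge2$, define
$$\tau(y,z)=\mu\,(y^{p+1}z^{1-p}+z^{p+1}y^{1-p}+z^2),\qquad y,z>0 .$$
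For a differentiable function $\phi$, let
$$D_\phi(P',P)=\phi(P')-\phi(P)-\langle\nabla\phi(P),P'-P\rangle,$$
and let $\Delta_\phi(P,P')=D_\phi(P',P)+D_\phi(P,P')$. Given three points, $\operatorname{osc}$ denotes the largest minus the smallest value of a quantity at these points.

**Lemma 2.3.** Each of the three summands of $\tau$ is convex. For any points $P_k=(y_k,z_k)$, $k=1,2,3$,
$$\operatorname{osc}(z)\operatorname{osc}(\partial_2\tau)\le80(p+1)\sum_{k<l}\Delta_\tau(P_k,P_l).$$

*Proof.* Since $\operatorname{osc}$ is subadditive and $\Delta$ is additive, it suffices to treat each summand, with $\mu=1$. For $z^2$, the left side equals the largest $\Delta$.

Now let $\phi=X^{p+1}Y^{1-p}$, where $(X,Y)$ is $(y,z)$ or $(z,y)$. Primes denote values at $P'$. Direct computation gives
$$D:=D_\phi(P',P)=\phi'+\phi+(p-1)\phi Y'/Y-(p+1)\phi X'/X .$$
Let $c_1,\dots,c_{p+1}$ consist of $\phi'$, $\phi$ and $p-1$ copies of $\phi Y'/Y$. Their geometric mean is $g=\phi X'/X$. Since $\sum_e\sqrt{c_e}\ge(p+1)\sqrt g$,
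$$\sum_e(\sqrt{c_e}-\sqrt g)^2\le\sum_ec_e-(p+1)g=D .$$
Thus $\phi$ is convex. Moreover, any two of $\sqrt\phi,\sqrt{\phi'},\sqrt{\phi X'/X},\sqrt{\phi Y'/Y}$ differ by at most $\sqrt{2D}$.

Put $h=\phi/z$, so that $\partial_z\phi=(1\pm p)h$. Applying the last observation to both orders of $P,P'$ gives
$$\Theta:=(\sqrt{zh}-\sqrt{z'h'})^2+(\sqrt{z'h}-\sqrt{zh'})^2\le\Delta_\phi+4\Delta_\phi .$$
We also have
$$\Theta=(z+z')(h+h')\Big(1-\sqrt{(1-a^2)(1-b^2)}\Big),\qquad a=\frac{z-z'}{z+z'},\quad b=\frac{h-h'}{h+h'} .$$
The square root is at most $1-(a^2+b^2)/2$, so
$$2\Theta\ge\frac{h+h'}{z+z'}(z-z')^2+\frac{z+z'}{h+h'}(h-h')^2. \tag{1}$$

It remains to show that $\operatorname{osc}(z)\operatorname{osc}(h)\le16\Theta_{\max}$, where the maximum is over the three pairs. Both sides are homogeneous of degree one in $z$ and in $h$ separately. So assume $\max z_k=\max h_k=1$. The claim is clear if $\Theta_{\max}\ge1/16$.

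Otherwise choose two points among which both maxima are attained. For this pair, $z+z'$ and $h+h'$ lie in $[1,2]$. By (1), both points have $(z,h)\in[1/2,1]^2$. Every pair contains one of them, so its two sums lie in $[1/2,2]$. By (1) again, $\operatorname{osc}(z)^2$ and $\operatorname{osc}(h)^2$ are at most $8\Theta_{\max}$. ∎

## 3 Problem Formulation

Agent $i$ chooses $x_i\in\Omega_i$ at cost $f_i(x_i)$. Its nominal consumption of resource $j$ is $a_{ij}(x_i)$, and its largest deviation is $\hat a_{ij}(x_i)\ge0$. The problem is
$$\min_{x_i\in\Omega_i} f(x)=\sum_if_i(x_i)\quad\text{s.t.}\quad\sum_i\big(a_{ij}(x_i)+\chi_i\hat a_{ij}(x_i)\big)\le b_j\quad\forall\chi\in U_j,\ j\le m, \tag{2}$$
where $U_j=\{\chi:\|\chi\|_\infty\le1,\ \|\chi\|_1\le\gamma_j\}$ and $0\le\gamma_j\le n$. The model of [3] corresponds to one resource for each of its pairs $(j,l)$, with consumption $a^l_{ij}x_i^l$ and deviation $\hat a^l_{ij}|x_i^l|$.

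Each agent selects a set $H_i$ of at most $s$ resources on which its nominal consumption is counted exactly. For $0\le\delta\le1$, define
$$g_j^\delta(x)=\sum_ia_{ij}(x_i)+\delta\sum_{i:\,j\notin H_i}|a_{ij}(x_i)|+(1+\delta)\,T_{\gamma_j}\big((\hat a_{ij}(x_i))_i\big). \tag{3}$$
Let $\mathrm{OPT}(\delta)$ be the minimum of $f$ subject to $g^\delta(x)\le b$. Problem (2) is the case $\delta=0$. The task is to find $x$ that is **feasible for (2)** and has $f(x)\le\mathrm{OPT}(\delta)+\varepsilon$. Each agent outputs its own $x_i$.

If each agent consumes at most $s$ resources and $H_i$ lists them, the middle term of (3) vanishes. The benchmark then only enlarges the deviations. At the other extreme, $H_i=\emptyset$ is allowed for any agent.

**Assumption 3.1.** Let $\delta,\varepsilon\in(0,1]$.

1) Each $\Omega_i$ is a compact convex set of any finite dimension. The functions $f_i,a_{ij},\hat a_{ij}$ are continuous, convex and bounded by $1$ in absolute value. These data and $H_i$ are private.

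2) The numbers $n,m,s,\gamma_j,b_j,\delta,\varepsilon$ are public, and $|b_j|\le4n$.

3) (Slater's condition) Some $\bar x\in\prod_i\Omega_i$ has $g_j^\delta(\bar x)\le b_j-\varepsilon$ for all $j$.

The unit bounds are a normalization. A larger scale or a smaller Slater margin is absorbed by decreasing $\varepsilon$. Each $g_j^\delta$ is convex, because $c\mapsto c+\delta|c|$ and $T_\gamma$ are convex and nondecreasing.

Put $L=\log(2nm/(\delta\varepsilon))$ and
$$\kappa=1+\frac\delta4,\quad\rho=\frac{\varepsilon^2}{32n^2},\quad\mu=\frac{\varepsilon}{1600nm},\quad M=\frac{12n}\rho,\quad p=\Big\lceil\log_\kappa\frac{50mM}{\mu\rho^2}\Big\rceil .$$
Then $p=O(L/\delta)$ and $\kappa^3\le1+\delta$. Let $\kappa_{ij}=1$ for $j\in H_i$, and $\kappa_{ij}=\kappa$ otherwise.

**Local problems.** The network looks for prices and thresholds
$$w=(\lambda,z)\in W=[0,M]^m\times[\rho,1]^m .$$
Agent $i$ keeps a copy $\xi_j$ of $z_j$. Following Lemma 2.1, its share of constraint $j$ is
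$$c_{ij}(x_i,\xi_j)=a_{ij}(x_i)+(\hat a_{ij}(x_i)-\xi_j)_++\kappa^2\gamma_j\xi_j/n\in[-4,4].$$
Let $\mathcal V_i$ be the compact convex set of all $v=(x_i,\xi,u^\pm,r^\pm)$ with $x_i\in\Omega_i$, $\xi\in[\rho,1]^m$, $u^\pm\in[\rho,8]^m$, $r^\pm\in[\rho/2,16]^m$ and
$$c_{ij}(x_i,\xi_j)\le u_j^+/\kappa_{ij}-\kappa_{ij}u_j^-\quad(j\le m),\qquad r_j^\pm=u_j^\pm\quad(j\in H_i).$$
The vector $r=r^+-r^-$ is the consumption that the agent reports. Define
$$F_i(v,z)=f_i(x_i)+\sum_j\big[\tau(\xi_j,z_j)+\tau(u_j^+,r_j^+)+\tau(u_j^-,r_j^-)\big].$$
The *response* $v_i(w)$ is a fixed minimizer of $F_i(v,z)+\langle\lambda,r\rangle$ over $\mathcal V_i$. Write $x_i(w)$, $\xi_{ij}(w)$ and $r_{ij}(w)$ for its components, and put $\zeta_{ij}(w)=\partial_2\tau(\xi_{ij}(w),z_j)$.

**Lemma 3.1.** Under Assumption 3.1 the following hold.

(i) For every $w\in W$, we have $g_j^0(x(w))\le\sum_ir_{ij}(w)$ and $|\zeta_{ij}(w)|\le25(p+1)mM/\rho$. For $j\notin H_i$, the response satisfies $\partial_2\tau(u_j^\pm,r_j^\pm)=\mp\lambda_j$.

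(ii) There are $z'\in[\rho,1]^m$ and $v_i'\in\mathcal V_i$ such that $\sum_ir'_{ij}\le b_j-\rho$ for all $j$ and $\sum_iF_i(v_i',z')\le\mathrm{OPT}(\delta)+\varepsilon/2$.

*Proof.* Any pair $(x_i,z)$ has a *lift* in $\mathcal V_i$. With $c=c_{ij}(x_i,z_j)$, it is given by
$$\xi=z,\qquad u_j^+=r_j^+=\kappa_{ij}c_++\kappa_{ij}^2\rho,\qquad u_j^-=r_j^-=c_-/\kappa_{ij}+\rho .$$
Since $\tau(y,y)=3\mu y^2$, its penalties sum to at most $400m\mu$. Its report satisfies
$$r_j\le c+(\kappa_{ij}-1)|c|+\rho. \tag{4}$$

(i) Compare $v_i(w)$ with the lift of $(x_i(w),z)$. This shows that the penalties of the response sum to at most $400m\mu+24mM\le25mM$. The bound on $\zeta$ follows from $|\partial_2\tau(y,z)|\le(p+1)\tau(y,z)/z$.

Next, $\tau(y,z)\ge\mu yz\max\{y/z,z/y\}^p$, and $yz\ge\rho^2/2$ in every penalty term. By the choice of $p$, the two arguments of each term are within a factor $\kappa$ of each other. Thus $r_{ij}\ge c_{ij}$. Lemma 2.1 at the point $\kappa z_j$ gives
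$$g_j^0(x(w))\le\sum_ia_{ij}+\gamma_j\kappa z_j+\sum_i(\hat a_{ij}-\kappa z_j)_+\le\sum_ic_{ij}\le\sum_ir_{ij}.$$
For $j\notin H_i$, the ratio bound puts $r_j^\pm$ in the open interval $(\rho/2,16)$. The derivative of the local objective in these variables therefore vanishes.

(ii) Mix an optimal point for $\mathrm{OPT}(\delta)$ with $\bar x$, giving $\bar x$ the weight $\varepsilon/(8n)$. The result $x'$ satisfies $f(x')\le\mathrm{OPT}(\delta)+\varepsilon/4$ and $g_j^\delta(x')\le b_j-4n\rho$.

Let $z_j'$ be the larger of $\rho$ and the minimizer in Lemma 2.1, and let $v_i'$ be the lift of $(x_i',z')$. The numbers $c_{ij}-a_{ij}$ are nonnegative, and their sum over $i$ is at most $\kappa^2(T_{\gamma_j}+n\rho)$. So (4) gives
$$\sum_ir_{ij}'\le g_j^\delta(x')+3n\rho\le b_j-\rho.$$
The penalties add at most $400nm\mu=\varepsilon/4$ to the cost. ∎

## 4 Algorithm Design

Define
$$B_i(w)=(-r_i(w),\zeta_i(w)),\qquad B(w)=(b-\rho\mathbf 1,0)+\sum_iB_i(w).$$
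The local objective is strictly convex in $(\xi,r^\pm)$. These components of the response are therefore unique, and they are continuous in $w$ by compactness. Since $B$ is continuous and $W$ is compact and convex, there is an *equilibrium* $w^*\in W$ [20], that is, a point with
$$\langle B(w^*),w-w^*\rangle\ge0\qquad\forall w\in W. \tag{5}$$
Fix one such point.

The response minimizes a convex function plus differentiable convex penalties. Its first-order optimality condition gives, for all $v'\in\mathcal V_i$ and $z'\in[\rho,1]^m$,
$$F_i(v',z')-F_i(v_i(w),z)+\langle\lambda,r'-r_i(w)\rangle-\langle\zeta_i(w),z'-z\rangle\ge\sum D_\tau\ge0. \tag{6}$$
The sum runs over the $3m$ penalty terms. Each $D_\tau$ is evaluated at the primed arguments and based at those of the response.

Let $E_i(w',w)$ be the left side of (6) for $v'=v_i(w')$. Adding the two orders gives
$$G_i(w,w'):=\langle B_i(w)-B_i(w'),w-w'\rangle=E_i(w',w)+E_i(w,w')\ge\sum\Delta_\tau . \tag{7}$$
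Put $G=\sum_iG_i$ and $V(w)=\langle B(w),w-w^*\rangle$. By (5) and (7), $V(w)\ge G(w,w^*)\ge0$. The next lemma connects approximate equilibria with the allocation problem.

**Lemma 4.1.** Let $\varepsilon_0=\mu(\rho/(8nmM))^2$. If $V(w)\le\varepsilon_0$, then $\sum_ir_{ij}(w)\le b_j-\rho/2$ for all $j$, and $f(x(w))\le\mathrm{OPT}(\delta)+3\varepsilon/4$.

*Proof.* Write $B=(-R,Z)$ and $F=\sum_iF_i(v_i(w),z)$, and use stars for values at $w^*$. Since $W$ is a product, (5) holds separately in $\lambda$ and in $z$. In particular, $\langle\lambda^*,R^*\rangle=M\sum_j(R_j^*)_+$.

Apply (6) at $w^*$ to the points of Lemma 3.1(ii), and sum over $i$. This gives
$$F^*+M\sum_j(R_j^*)_+\le\mathrm{OPT}(\delta)+\varepsilon/2\le2n .$$
As $F^*\ge-n$, it follows that $R_j^*\le3n/M=\rho/4$.

By (7) and the quadratic term of $\tau$, each $r_{ij}^\pm$ differs from its value at $w^*$ by at most $\sqrt{\varepsilon_0/\mu}$. Hence $|R_j-R_j^*|\le\rho/(4mM)$. So $R_j\le\rho/2$, which is the first claim. Finally,
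$$F-F^*=\sum_iE_i(w,w^*)+\langle Z^*,z-z^*\rangle-\langle\lambda^*,R-R^*\rangle .$$
The first two terms sum to at most $G(w,w^*)+\langle B(w^*),w-w^*\rangle=V(w)$. The last is at most $\rho/4$. Since $f(x(w))\le F$ and $\varepsilon_0+\rho/4\le\varepsilon/4$, the second claim follows. ∎

**Pieces.** Split the $2m$ coordinates of each $B_i$ into *pieces*. The price coordinates in $H_i$ form one piece, and every other coordinate is a piece by itself. For a piece $e$ of agent $i$, let $B_e$ be $B_i$ with the coordinates outside $e$ set to zero. There are at most $2nm$ pieces, each with at most $s+1$ coordinates.

**Parameters.** By Lemma 3.1, $B$ and all $B_i$ have entries of absolute value at most $\bar B=25(p+1)nmM/\rho$. Hence $V\le Q_1:=2mM\bar B$ on $W$. Set
$$J=\Big\lceil\log_2\frac{Q_1}{\varepsilon_0}\Big\rceil,\quad\theta=\frac1{108J},\quad\Lambda=250p,\quad\beta=\frac\theta{3\Lambda},\quad\eta=c_0\beta,\quad\nu=\frac{\theta\varepsilon_0}{3nmM}.$$
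Let $A=C_1mL$ and $\bar t=\lceil A/(\eta\beta\theta)\rceil$. The absolute constant $C_1$ is chosen so that
$$A\ge1+2m\log(12\,\bar t\,Q_1/\nu). \tag{8}$$
This is possible because the logarithm is at most $\log C_1+O(L)$.

Let $\tilde B_e$ be $B_e$ with its entries rounded to the nearest multiples of $\nu$, and let $\tilde B=(b-\rho\mathbf 1,0)+\sum_e\tilde B_e$.

**Epoch** (input: an anchor $\bar w\in W$ and a level $Q$).

1. Sum and broadcast $d_0=\tilde B(\bar w)$. Let $\pi_1$ be the uniform density on the convex body
$$K=\{w\in W:|\langle d_0,w-\bar w\rangle|\le2Q\}.$$
2. For $t=1,\dots,\bar t$:

   (a) Every agent computes the mean $w_t$ of $\pi_t$. The owner of piece $e$ computes
   $$d_e=\tilde B_e(w_t)-\tilde B_e(\bar w),\qquad\sigma_e=\mathbb E_{w\sim\pi_t}|\langle d_e,w-w_t\rangle|,$$
   and the least positive multiple $\omega_e$ of $\nu$ with $\omega_e\ge\sigma_e$. The additional index $e=0$ has weight $\omega_0=4Q$. Let $S_t$ be the total weight.

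   (b) Draw one index $e$ with probability $\omega_e/S_t$. Broadcast $(d_e,\omega_e)$, or only a flag if $e=0$.

   (c) Every agent sets
   $$h_t(w)=\frac{\langle d_e,w-w_t\rangle}{\omega_e},\qquad\ell_t=\eta(h_t+\beta|h_t|),\qquad\pi_{t+1}\propto\pi_te^{-\ell_t}.$$

   (d) With probability $q_t=\theta\eta Q/(AS_t)$, the root stops the epoch.
3. Output the last $w_t$.

**Algorithm.** Start at the centre of $W$. For $k=1,\dots,J$, run an epoch with $Q=2^{1-k}Q_1$ and make its output the next anchor. At the final point $w$, sum the rounded reports. Return $x(w)$ if these sums are at most $b_j-\rho/4$ for all $j$. Otherwise report failure.

The densities and the points $w_t$ are determined by the broadcasts, so they are never transmitted. Each $\pi_t$ is log-concave, because each $\ell_t$ is convex. The linear part of $\ell_t$ moves the density against the operator, and the absolute value contracts it in directions where the samples are noisy.

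## 5 Main Result

The first lemma bounds the sampling noise by the monotonicity of $B$. No norm or condition number appears in it.

**Lemma 5.1.** For all $w,w',w''\in W$,
$$\sum_e\big|\langle B_e(w)-B_e(w'),w''-w\rangle\big|\le\Lambda\big(G(w,w')+G(w,w'')+G(w',w'')\big).$$

*Proof.* Fix an agent $i$, and let $\Sigma$ be the sum of its three values of $G_i$. With oscillations taken over the three points, put
$$O=\sum_j\operatorname{osc}(z_j)\operatorname{osc}(\zeta_{ij}),\qquad O'=\sum_{j\notin H_i}\operatorname{osc}(r_{ij})\operatorname{osc}(\lambda_j).$$
By Lemma 3.1(i), the $j$th term of $O'$ is at most $\sum_\pm\operatorname{osc}(r_j^\pm)\operatorname{osc}(\partial_2\tau(u_j^\pm,r_j^\pm))$. Lemma 2.3 and (7) therefore give
$$O+O'\le80(p+1)\Sigma .$$
The pieces other than $H_i$ contribute at most $O+O'$.

For the piece $H_i$, expand the definition of $E_i$:
$$E_i(w',w'')-E_i(w,w'')-E_i(w',w)=\langle r_i'-r_i,\lambda''-\lambda\rangle-\langle\zeta_i''-\zeta_i,z'-z\rangle .$$
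Each $E_i$ lies between $0$ and the corresponding $G_i$. Hence $|\langle r_i'-r_i,\lambda''-\lambda\rangle|\le\Sigma+O$. Removing the coordinates outside $H_i$ changes this inner product by at most $O'$.

Agent $i$ thus contributes at most $\Sigma+2(O+O')\le250p\Sigma$. Sum over $i$. ∎

Consider now an epoch with $Q\ge\varepsilon_0$ and $V(\bar w)\le Q$. The rounding errors satisfy
$$\sum_e\big|\langle\tilde B_e(w)-B_e(w),w'-w''\rangle\big|\le nmM\nu\le\theta Q/3\qquad(w,w',w''\in W). \tag{9}$$
In particular $w^*\in K$. So the point
$$w^\circ=(1-\theta)w^*+\theta\bar w$$
also lies in $K$. Define the Lyapunov function
$$Y_t=\log\frac{\pi_1(w^\circ)}{\pi_t(w^\circ)}=\log\mathbb E_{w\sim\pi_1}\exp\Big(\sum_{k<t}\big(\ell_k(w^\circ)-\ell_k(w)\big)\Big).$$
Using $w^\circ$ in place of $w^*$ produces an extra negative term in the drift, which pays for the noise.

**Lemma 5.2.** In such an epoch, $Y_1=0$ and $Y_t\ge-A$ for $t\le\bar t+1$. Conditionally on the history before step $t$,
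$$\mathbb E_t[Y_{t+1}-Y_t]\le-\frac{\eta\beta}2-\frac\eta{S_t}\Big(\frac{V(w_t)}2-5\theta Q\Big). \tag{10}$$

*Proof.* Each $\ell_k$ is convex, and $|\ell_k|\le6Q_1/\nu$ on $K$. Shrink $K$ towards $w^\circ$ by the factor $\alpha=\nu/(12\bar tQ_1)$. On the shrunken body, convexity gives $\sum_{k<t}(\ell_k(w)-\ell_k(w^\circ))\le1$. This body has $\pi_1$-measure $\alpha^{2m}$, so (8) gives $Y_t\ge-A$.

For the drift, write
$$Y_{t+1}-Y_t=\log\mathbb E_{\pi_t}e^{-\ell_t}+\ell_t(w^\circ).$$
Define $\sigma_0$ by the same formula as $\sigma_e$. The definition of $K$ gives $\sigma_0\le\omega_0$. If index $e$ is drawn, Lemma 2.2 bounds the first term by $-\eta\beta\sigma_e/(2\omega_e)$. Also $\sum_e\sigma_e\ge S_t-4Q-2nm\nu\ge S_t-5Q$. Therefore
$$\mathbb E_t\log\mathbb E_{\pi_t}e^{-\ell_t}\le-\frac{\eta\beta}2\Big(1-\frac{5Q}{S_t}\Big)\le-\frac{\eta\beta}2+\frac{\eta\theta Q}{S_t}. \tag{11}$$

The vectors $d_e$, including $d_0$, sum to $\tilde B(w_t)$. Hence
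$$\mathbb E_t\ell_t(w^\circ)=\frac\eta{S_t}\Big(-\langle\tilde B(w_t),w_t-w^\circ\rangle+\beta\sum_e|\langle d_e,w^\circ-w_t\rangle|\Big). \tag{12}$$
Put $V_t=V(w_t)$ and $\bar G_t=G(w_t,\bar w)$. By the definition of $w^\circ$,
$$\langle B(w_t),w_t-w^\circ\rangle=(1-\theta)V_t+\theta\bar G_t+\theta\langle B(\bar w),w_t-\bar w\rangle .$$
Since $w_t\in K$, this identity and (9) give
$$\langle\tilde B(w_t),w_t-w^\circ\rangle\ge(1-\theta)V_t+\theta\bar G_t-3\theta Q. \tag{13}$$

Next, $w^\circ-w_t=(1-\theta)(w^*-w_t)+\theta(\bar w-w_t)$. Apply Lemma 5.1 to the triples $(w_t,\bar w,w^*)$ and $(w_t,\bar w,\bar w)$. Both right sides are at most $2\Lambda(\bar G_t+V_t+Q)$. Rounding adds at most $Q$, and the index $0$ adds at most $4Q$. Thus
$$\beta\sum_e|\langle d_e,w^\circ-w_t\rangle|\le3\beta\Lambda(\bar G_t+V_t+Q)=\theta(\bar G_t+V_t+Q). \tag{14}$$
When (13) and (14) are inserted in (12), the terms $\theta\bar G_t$ cancel. What remains is
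$$\mathbb E_t\ell_t(w^\circ)\le\frac\eta{S_t}\big(-(1-2\theta)V_t+4\theta Q\big).$$
Adding (11) and using $\theta\le1/4$ proves (10). ∎

**Theorem 5.1.** Under Assumption 3.1, the algorithm has the following properties.

(i) It sends $O\big((s+1)\,m\,\delta^{-2}L^8\big)$ bits over each link.

(ii) Every allocation that it returns is feasible for the robust problem (2).

(iii) With probability at least $2/3$, it returns an allocation $x$ with $f(x)\le\mathrm{OPT}(\delta)+\varepsilon$.

*Proof.* (i) Every transmitted number is an index or an $O(L)$-bit integer multiple of $\nu$. Step 1 and the final test cost $O(mL)$ bits each. One pass through Step 2 costs $O((s+1)L)$ bits. There are $J=O(L)$ epochs, and
$$\bar t=O(A\Lambda^2/\theta^3)=O(mL^6/\delta^2).$$

(ii) Rounding changes each sum of reports by at most $n\nu/2\le\rho/4$. If the final test passes, then $\sum_ir_{ij}(w)\le b_j$ for all $j$. Lemma 3.1(i) gives $g^0(x(w))\le b$.

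(iii) Every level satisfies $Q\ge\varepsilon_0$. Consider an epoch with $V(\bar w)\le Q$. Let $\hat t$ be the number of steps executed, and let $\mathcal H$ be the event that the epoch is stopped in (d). The numbers $q_t$ and $V_t$ are determined before step $t$, so
$$\mathbb E\sum_{t\le\hat t}q_t=\mathbb P(\mathcal H)\le1,\qquad\mathbb E\sum_{t\le\hat t}q_tV_t=\mathbb E[V_{\hat t}\mathbf 1_{\mathcal H}].$$
The event $\{\hat t\ge t\}$ is also determined before step $t$, so we may sum (10) over $t\le\hat t$. Using $\eta/S_t=Aq_t/(\theta Q)$ and $Y_{\hat t+1}\ge-A$, we obtain
$$\frac{\eta\beta}2\,\mathbb E\hat t+\frac A{2\theta Q}\,\mathbb E[V_{\hat t}\mathbf 1_{\mathcal H}]\le6A .$$
Both terms are nonnegative. Markov's inequality gives
$$\mathbb P(\mathcal H^c)\le\mathbb P(\hat t=\bar t)\le12\theta,\qquad\mathbb P(\mathcal H,\ V_{\hat t}>Q/2)\le24\theta .$$
So the output has $V\le Q/2$, except with probability $36\theta$.

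The first anchor has $V\le Q_1$. By induction, the final point has $V\le2^{-J}Q_1\le\varepsilon_0$ with probability at least $1-36\theta J=2/3$. Lemma 4.1 then shows that the final test passes and that the cost bound holds. ∎

Running the algorithm $k$ times and keeping the cheapest returned allocation, with costs compared to within $\varepsilon/4$, reduces the failure probability to $3^{-k}$.

If all deviations vanish and $H_i$ lists the resources of agent $i$, then $\mathrm{OPT}(\delta)=\mathrm{OPT}(0)$ and one may take $\delta=1$. So, for fixed $\delta$, robustness adds only a constant factor to the bound obtained for the nominal problem.

## 6 Extension and Hard Examples

Call a nonempty compact set $U_j\subset[-1,1]^n$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are cardinality constrained sets, Euclidean balls, and intersections of balls with the cube. For such sets, replace $T_{\gamma_j}(y)$ in (3) by $N_j(y)=\max_{\chi\in U_j}\langle\chi,y\rangle$.

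**Theorem 6.1.** Theorem 5.1 holds for arbitrary public symmetric sets $U_j$, with $O((s+1)m\delta^{-3}L^9)$ bits per link.

*Proof.* Let $\delta'=\delta/8$, and consider the $O(L/\delta)$ distinct budgets $k_l=\min\{n,(1+\delta')^l\}$, $l\ge0$. For an integer $1\le k\le n$, let $l(k)$ be the least $l$ with $k_l\ge k$. By Lemma 2.1,
$$T_k\le T_{k_{l(k)}}\le(1+\delta')T_k.$$
In the next display, $\chi$ ranges over the points of $U_j$ with $\chi_1\ge\dots\ge\chi_n\ge\chi_{n+1}:=0$. The first identity follows from symmetry and summation by parts, and the second is a definition:
$$N_j(y)=\max_\chi\sum_k(\chi_k-\chi_{k+1})T_k(y),\qquad\Psi_j(t)=\max_\chi\sum_k(\chi_k-\chi_{k+1})t_{l(k)} .$$
The function $\Psi_j$ is convex, nondecreasing, positively homogeneous and $1$-Lipschitz in the maximum norm. Moreover,
$$N_j(y)\le\Psi_j\big((T_{k_l}(y))_l\big)\le(1+\delta')N_j(y). \tag{15}$$

Let the root simulate one new agent, with variables $t_{jl}\in[0,2n]$, zero cost, no deviations and $H=\emptyset$. Remove the deviations from resource $j$, and let the new agent consume $\Psi_j(t_j)$ of it. Add resources $(j,l)$ with capacity $0$, budget $k_l$ and deviations $\hat a_{ij}$. Their only nominal consumption is $-t_{jl}$, by the new agent. By (15), a feasible point of this instance gives a feasible point of the original one.

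Conversely, suppose that $g^\delta(x)\le b$, and set $t_{jl}=\frac{1+\delta'}{1-\delta'}T_{k_l}((\hat a_{ij}(x_i))_i)$. Since $(1+\delta')^3/(1-\delta')\le1+\delta$, the pair $(x,t)$ satisfies the new constraints with parameter $\delta'$. For $x=\bar x$, adding $\varepsilon/4$ to every $t_{jl}$ gives a Slater margin of at least $\varepsilon/8$.

Divide all constraints by $2n$, and apply Theorem 5.1 with $\delta'$ and $\varepsilon/(16n)$ to these $O(mL/\delta)$ resources. ∎

**Theorem 6.2.** Let $m\ge2$, $s\ge1$, $\delta\le1/36$ and $\varepsilon\le\delta/8$. Consider any algorithm with properties (ii) and (iii) of Theorem 5.1. On a path of $O(m+\delta^{-1/2})$ agents, its worst-case cost is $\Omega(m)$ bits for cardinality constrained sets, and $\Omega(m/\sqrt\delta)$ bits for symmetric sets.

*Proof.* We reduce from set disjointness, whose bounded-error communication complexity is linear in the input length [21]. Alice and Bob simulate the agents on the two sides of one link.

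All capacities are zero. Bob has $m$ agents with decisions $x_j\in[0,1]$, and the total cost is $x_m$. Agent $j$ consumes $-x_j$ of resource $j$ and has $H_j=\{j\}$. For $j<m$, it also has deviation $x_j$ on resource $m$, whose budget is one.

The remaining agents make no decisions. They have constant deviations on each resource $j<m$, which form a vector $y_j/8$. The benchmark constraints are
$$(1+\delta)N_j(y_j)/8\le x_j\quad(j<m),\qquad(1+\delta)\max_{j<m}x_j\le x_m .$$
Let $\bar N=\max_{j<m}N_j(y_j)$. We will arrange that $\bar N\le1$ for disjoint inputs, and that $1+4.5\delta\le\bar N\le2$ otherwise. The point with $x_j=1/2$ for $j<m$ and $x_m=1$ then satisfies Slater's condition. A successful run returns
$$x_m\le(1+\delta)^2/8+\varepsilon\le(1+4\delta)/8$$
in the first case, and $x_m\ge(1+4.5\delta)/8$ in the second. So Bob decides disjointness.

For cardinality constrained sets, take $\gamma_j=2$ for $j<m$. Let $y_j$ consist of one bit of Alice, one bit of Bob, and zeros. This encodes inputs of length $m-1$.

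For symmetric sets, let $k=\lfloor1/(6\sqrt\delta)\rfloor$, $h=1/(2k)$ and $c_l=(2l-1)h$ for $1\le l\le k$. Alice and Bob hold bits $\alpha_{jl}$ and $\alpha'_{jl}$, respectively. Block $l$ of $y_j$ consists of Alice's two entries $c_l\pm\alpha_{jl}h$ and Bob's two entries $c_l\pm\alpha'_{jl}h$. Let $y^\circ$ have the blocks $(c_l+h,c_l,c_l,c_l-h)$. Pad all vectors with zeros, and put
$$N_j(y)=\max_{1\le e\le n}\frac{T_e(y)}{T_e(y^\circ)} .$$
Note that $1\le T_e(y^\circ)\le4k$. This $N_j$ comes from the symmetric set of all vectors that, for some $e$, have $e$ entries $\pm1/T_e(y^\circ)$ and zeros elsewhere.

Averaging a block does not increase any $T_e$, by convexity and symmetry. For disjoint inputs, each block of $y_j$ is a permutation or the average of the block of $y^\circ$. Hence $N_j(y_j)\le1$. For all inputs, the entries of block $l$ are at most $2c_l$, so $N_j(y_j)\le2$.

If $\alpha_{jl}=\alpha'_{jl}=1$, then $T_e(y_j)\ge T_e(y^\circ)+h$ for $e=4(k-l)+2$. Therefore
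$$N_j(y_j)\ge1+1/(8k^2)\ge1+4.5\delta.$$
This encodes inputs of length $(m-1)k$. ∎

**Remark 6.1.** At $\delta=0$, sparsity no longer restricts the problem. Take any linear program with constraints $Cz\le b$ and $z\in[0,1]^d$, where the entries of the $d\times d$ matrix $C$ are scattered among the agents. The holder of $C_{jk}$ chooses $x\in[0,1]$ and consumes $C_{jk}x$ of resource $j$. A further agent chooses $z_k$ and pays its cost. Two resources of budget one impose $\max x\le z_k$ and $\max(1-x)\le1-z_k$ over the holders of column $k$, which forces $x=z_k$. This is an instance of (2) with $m=3d$ and $s=2$. The reduction explains the role of $\delta$, but no lower bound is claimed from it.

## 7 Conclusion

Nonsmooth resource allocation under cardinality constrained uncertainty can be solved with communication nearly linear in the number of resources, for fixed sparsity and any fixed relative increase in conservatism. The robust constraints hold exactly, and the accuracy of the cost enters only logarithmically. The same is true for every symmetric uncertainty set.

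The optimal exponent of $1/\delta$ and the necessity of the factor $s$ remain open. The results count bits only: the algorithm makes $\tilde O(m/\delta^2)$ sequential passes over the tree, and no bound on local running time is claimed.
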